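# A Short Proof of a Corrected Policy-Sharing Theorem for Homogeneous Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative multi-agent reinforcement learning (MARL) often trains a single policy for all agents. The main theorem of Chen, Li, and Zhang (2022) asserts that this restriction costs nothing in homogeneous Markov games. In this paper, we show that the assertion is false as printed, and we give a short proof of its exact replacement. Call a joint policy consistent if, within each state, agents with equal observations have equal action distributions. We prove that every consistent policy is matched or beaten at every state by a shared policy. The printed conclusion therefore holds precisely when some optimal policy is consistent. The proof copies the given policy from the best relabeling of each state and checks one inequality. It needs neither the Bellman optimality equation nor the existence of an optimal policy.

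## 1 Introduction

A team of interchangeable agents can pool its experience by learning one policy, which each agent applies to its own observation. Chen et al. (2022) introduced homogeneous Markov games (MGs) to justify this practice. In these games, relabeling the agents preserves the dynamics, the rewards, and the observations. Their Theorem 1, the subject of this paper, states that the best shared policy is as good as the best joint policy. Their separate convergence theorem for actor-critic updates is not treated here.

However, their proof takes its main step for granted. It asserts that symmetry of the game yields an optimal product policy with the same symmetry. This can fail when two agents see the same thing and need to act differently, and the theorem then fails too. **No proof of the printed statement is therefore possible.**

In this paper, we prove a replacement that applies to every homogeneous MG and recovers the printed conclusion in every game where it is true. The idea is to let the agents imitate a given policy at whichever relabeling of the current state has the highest value. Relabeling does not change what the team can achieve, so this imitation never hurts.

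Our contributions are the following: (1) a check that known coordination games satisfy the original definition and refute the original theorem; (2) a corrected theorem, with a necessary and sufficient condition and a self-contained proof of a few lines; and (3) a weaker hypothesis on observations. The last point matters because, with three or more agents, the original hypothesis allows only one state.

## 2 Related Work

**Symmetry in Markov decision processes.** The closest earlier theory is that of Zinkevich & Balch (2001), who obtain symmetric optimal policies and apply them to multi-agent systems, and of Ravindran & Barto (2001). Li et al. (2021, Proposition 2.1) state a version for permutations of agents. The usual proof, found recently in Yeung et al. (2026) and Zhen et al. (2026), starts from the optimal action-value function, proves it invariant, and chooses symmetrically among its maximizers. To obtain a shared policy this way, one must also make the choice factor across agents and express it through observations. The case without tied observations can be derived along that route, and we do not claim it as a new fact. Our proof skips the optimal value function and defines the shared policy directly, so that symmetry and factorization are automatic.

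**Limits of policy sharing.** It is known that identical behavior can be suboptimal in a symmetric team (Arabneydi & Mahajan, 2014; Emmons et al., 2022). Our counterexamples adapt the XOR and permutation games of Fu et al. (2022, Theorem 4.2 and Definition 4.5). What we add is that they meet the definition of Chen et al. (2022). Homogeneous MGs are still invoked to justify sharing (Hu et al., 2026), so the distinction is of current use.

**Policy switching.** Chang et al. (2004) show that following, at each state, the most valuable of finitely many policies is at least as good as each of them; see also Chang (2021). Our key inequality is their argument, applied to the relabeled copies of one policy, and we prove it in full. We are not aware of an earlier use of it for policy sharing.

## 3 Policy Sharing in Homogeneous Markov Games

A cooperative MG has agents $i\in\{1,\dots,N\}$, states $s\in\mathcal S$, joint actions $a=(a^1,\dots,a^N)$, transition probabilities $P(s'|s,a)$, and rewards $R=(R^1,\dots,R^N)$ with average $r$. Let $\Pi$ be the set of product policies $\pi(a|s)=\prod_i\pi^i(a^i|s)$. For a fixed but arbitrary initial distribution, write

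$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad J(\pi)=\mathbb E\,[V^\pi(s_0)].$$

We take the spaces to be finite or countable, the rewards bounded, and $0\le\gamma<1$. Appendix B treats continuous spaces and $\gamma=1$.

A permutation $M$ of the agents acts on lists by $(Mx)^{M(i)}=x^i$. The *orbit* of $s$ is the finite set of its relabelings $Ms$.

### 3.1 Definitions and the Original Claim

**Definition 1** (Homogeneous MG; Chen et al., 2022). An MG is *homogeneous* if the following hold for all permutations $M$.

- **(i)** The agents have a common local action space, and $\mathcal S=\mathcal X^N$ for a common local state space $\mathcal X$.
- **(ii)** $P(Ms'|Ms,Ma)=P(s'|s,a)$ and $R(Ms,Ma)=MR(s,a)$. In particular, $r(Ms,Ma)=r(s,a)$.
- **(iii)** The agents observe the state through bijections $o^i:\mathcal S\to\mathcal O$ that satisfy $o^{M(i)}(Ms)=o^i(s)$.

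Let $\Pi_o\subseteq\Pi$ consist of the policies in which each $\pi^i(\cdot|s)$ depends only on $o^i(s)$. Let $\Pi_{\rm sh}\subseteq\Pi_o$ consist of the *shared* policies, those with $\pi^i(\cdot|s)=\mu(\cdot|o^i(s))$ for a single rule $\mu$. We also write $\mu$ for the resulting joint policy. Theorem 1 of Chen et al. (2022) claims that every homogeneous MG satisfies

$$\max_{\Pi}J=\max_{\Pi_o}J=\max_{\Pi_{\rm sh}}J.\tag{1}$$

Bijectivity gives $\Pi_o=\Pi$, so only the second equality is at issue.

Bijectivity is more restrictive than it looks. If $N\ge3$, every transposition $M$ fixes some agent $k$. Then $o^k(Ms)=o^k(s)$, and so $Ms=s$ for every state, which forces $|\mathcal X|=1$. We will use only the following consequence of bijectivity:

$$o^i(s)=o^j(s')\quad\Longrightarrow\quad s\text{ and }s'\text{ lie in the same orbit}.\tag{2}$$

To derive it, choose $M$ with $M(i)=j$. Then $o^j(Ms)=o^i(s)=o^j(s')$, so $s'=Ms$.

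Accordingly, call an MG *weakly homogeneous* if it satisfies Definition 1 with two relaxations: bijectivity is replaced by (2), and $\mathcal S$ may be any subset of $\mathcal X^N$ closed under permutations. Every homogeneous MG is weakly homogeneous.

**Definition 2** (Consistent policy). Agents $i\ne j$ are *tied* at $s$ if $o^i(s)=o^j(s)$. A policy $\pi\in\Pi$ is *consistent* if $\pi^i(\cdot|s)=\pi^j(\cdot|s)$ whenever $i$ and $j$ are tied at $s$. Let $\Pi_{\rm c}$ be the set of consistent policies.

Every shared policy is consistent. Consistency is a much weaker requirement: it imposes nothing at states without ties, and it does not relate the behavior at $s$ to the behavior at any other state.

### 3.2 Main Theorem and Examples

**Theorem 1.** *In a weakly homogeneous MG, and hence in every homogeneous MG, each consistent policy $\pi$ admits a shared policy $\mu$ such that*

$$V^\mu(s)\ge V^\pi(s)\quad\text{for all }s\in\mathcal S.$$

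*Consequently $\sup_{\Pi_{\rm sh}}J=\sup_{\Pi_{\rm c}}J$, and (1) holds if and only if some maximizer of $J$ over $\Pi$ is consistent.*

**Corollary 2.** *In a weakly homogeneous MG, suppose that $\pi\in\Pi$ almost surely never visits a state with a tie. Then some shared policy $\mu$ has $J(\mu)\ge J(\pi)$. If $\pi$ is optimal, then (1) holds.*

Both results are proved in Appendix A. We illustrate them with one game where sharing can be justified and one where it cannot.

**Example: agents in distinct positions.** Let $o^i(s)$ consist of $s^i$ together with the multiset of all local states. These observations satisfy (2) and $o^{M(i)}(Ms)=o^i(s)$ for every $N$. Two agents are tied exactly when their local states agree. By Corollary 2, sharing loses nothing in a symmetric navigation task whose agents cannot occupy the same position.

**Non-Example: a homogeneous MG that violates (1).** Take $N=2$, $\mathcal X=\{1,\dots,m\}$ for any $m\ge1$, local actions $\{0,1\}$, and

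$$o^1(s)=(s^1,s^2),\qquad o^2(s)=(s^2,s^1),\qquad R^1=R^2=\mathbf 1[a^1\ne a^2].$$

Draw the state uniformly and independently at every step, including the first. All three conditions of Definition 1 hold.

If agent 1 always plays $0$ and agent 2 always plays $1$, the reward is always $1$. Under a shared policy, whenever $s^1=s^2$, the agents play $1$ independently with a common probability $p$. Their expected reward is then $2p(1-p)\le\frac12$. Such states have probability $1/m$, so

$$\max_{\Pi_{\rm sh}}J\le\frac{1-1/(2m)}{1-\gamma}<\frac1{1-\gamma}=\max_\Pi J .$$

This locates the error in the original proof. That proof assumes an optimal policy with $\pi^1(\cdot|s)=\pi^2(\cdot|Ms)$ for the swap $M$, which is impossible here at the states with $Ms=s$.

The claim fails for every $N\ge2$. Take one state, one observation, and $N$ local actions. Give every agent reward $1$ if all actions differ, and $0$ otherwise. This game is homogeneous, and its optimal reward per step is $1$. A shared distribution $(p_1,\dots,p_N)$ earns only $N!\prod_kp_k\le N!/N^N$, by the inequality of arithmetic and geometric means.

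## 4 Conclusion

Homogeneity alone does not make policy sharing optimal. The entire cost of sharing comes from requiring tied agents to use the same action distribution. Once a policy meets that requirement, copying it from the best state of each orbit gives a shared policy that is at least as good everywhere.

## A Proof of Theorem 1

For a joint policy $\nu$ and a bounded function $f$, put

$$T_\nu f(s)=\sum_a\nu(a|s)\Big[r(s,a)+\gamma\sum_{s'}P(s'|s,a)f(s')\Big].$$

The map $T_\nu$ is monotone, and conditioning on the first step gives $T_\nu V^\nu=V^\nu$.

Let $\pi$ be consistent. In each orbit, choose one state at which $V^\pi$ is largest, and let $\bar s$ denote the state chosen in the orbit of $s$. Define

$$W(s)=V^\pi(\bar s),\qquad \mu\big(\cdot\,|\,o^i(\bar s)\big)=\pi^i(\cdot\,|\,\bar s).\tag{3}$$

The rule $\mu$ is well defined: different chosen states have no observation in common by (2), and agents tied at one chosen state agree by consistency. On any remaining observation, let $\mu$ play a fixed action.

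Since $o^{M(i)}(Ms)=o^i(s)$, we have $\mu(Ma|Ms)=\prod_i\mu(a^i|o^i(s))=\mu(a|s)$. Thus $\mu$, $r$, $P$, and $W$ are all unchanged by relabeling, and so is $T_\mu W$. Moreover, $\mu$ agrees with $\pi$ at $\bar s$, and $W\ge V^\pi$. Therefore

$$T_\mu W(s)=T_\mu W(\bar s)=T_\pi W(\bar s)\ \ge\ T_\pi V^\pi(\bar s)=W(s).\tag{4}$$

Iterating (4) and letting $n\to\infty$ gives

$$V^\pi(s)\le W(s)\le T_\mu^nW(s)=\mathbb E_\mu\Big[\sum_{t<n}\gamma^tr(s_t,a_t)+\gamma^nW(s_n)\,\Big|\,s_0=s\Big]\longrightarrow V^\mu(s).\tag{5}$$

This is the first assertion. Since $\Pi_{\rm sh}\subseteq\Pi_{\rm c}$, the two suprema are equal. If a consistent $\pi$ is optimal, then so is $\mu$, and (1) follows from $\Pi_{\rm sh}\subseteq\Pi_o\subseteq\Pi$. Conversely, (1) supplies an optimal shared policy, which is consistent. ∎

**Proof of Corollary 2.** At every state with a tie, replace each $\pi^i(\cdot|s)$ by $\pi^1(\cdot|s)$. The new policy is consistent. It has the same $J$, because the altered states are almost surely never reached. Now apply Theorem 1. ∎

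### A.1 The construction in a small game

Take the two-agent game of Section 3.2, with the state now drawn uniformly from $\{(1,2),(2,1)\}$. There are no ties, so every policy is consistent. Let agent 1 always play $0$ and agent 2 always play $1$. This policy is optimal but not shared, since the two agents respond differently to the observation $(1,2)$.

Averaging their rules gives two fair coins and an expected reward of $\frac12$. In contrast, (3) with $\bar s=(1,2)$ gives the rule "play $0$ in local state 1, and play $1$ in local state 2." This rule is shared and earns reward $1$ in both states.

## B Undiscounted Returns and Continuous Spaces

Chen et al. (2022) allow $\gamma=1$, without specifying conditions under which the return exists, and their examples include continuous spaces. Theorem 1 extends to the following settings.

**Episodic games.** Let $\gamma=1$. Suppose there is a permutation-closed set of absorbing states with zero reward, whose expected hitting time is bounded over all policies and initial states. Then $W$ is bounded and vanishes on this set. Hence $\mathbb E_\mu[W(s_n)]\to0$, and (5) holds by dominated convergence.

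**Nonpositive rewards.** Let $r\le0$, possibly unbounded, and let $\gamma\le1$. Values lie in $[-\infty,0]$, and (4) is unchanged. Since $W\le0$, dropping $\gamma^nW(s_n)$ from (5) preserves the upper bound. Monotone convergence then gives $W\le V^\mu$.

**Finite games with convergent returns.** Let $\mathcal S$ be finite and $\gamma=1$. Suppose the series $V^\nu(s)=\sum_t\mathbb E_\nu[r(s_t,a_t)\mid s_0=s]$ converges for every $\nu$ and $s$. Fix a consistent $\pi$ and apply the construction with discounts $\gamma_k\uparrow1$. There are finitely many ways to choose the states $\bar s$, so one rule $\mu$ occurs for infinitely many $k$. We pass to the limit in $V^\mu\ge V^\pi$ along these $k$ using Abel's theorem: if $\sum_tc_t$ converges, then $\sum_t\gamma^tc_t\to\sum_tc_t$ as $\gamma\uparrow1$.

**Continuous spaces.** Let the spaces be standard Borel, let the game and the policies be Borel measurable, and read sums over states and actions as integrals. Only the measurability of (3) needs checking. Order $\mathcal S$ by a Borel injection into $\mathbb R$, and let $\bar s$ be the least maximizer of $V^\pi$ in the finite orbit of $s$. Then $s\mapsto\bar s$ is Borel, and so are $W$ and $D=\{s:\bar s=s\}$.

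By (2), each $o^i$ is injective on $D$. The Lusin–Souslin theorem states that an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image (Kechris, 1995, §15.A). Hence $\mu$ is Borel on each of the $N$ Borel sets $o^i(D)$. It is constant outside their union, so it is Borel on $\mathcal O$.
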